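\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\algline}{\par\noindent\rule{\textwidth}{0.4pt}\par}

\title{\Large\bf On the exact convergence rates of multi-step inertial-like\\ forward--backward methods without cocoercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertial-like method of Tang and Zhang applies the forward--backward map to a convex combination of the last two iterates. We determine what such methods can achieve for $0\in Ax+Bx$ when $B$ is only monotone and Lipschitz, the last $m+1$ iterates may be combined, and the weights and step sizes follow arbitrary prescribed schedules. Among the methods that amplify perturbations by a bounded factor, the optimal residual after $N$ steps has order exactly $N^{-(1-2^{-m})}$. For strongly monotone problems with condition number $\kappa$, the optimal number of steps that halves the error has order exactly $\kappa^{1+1/(2^{m+1}-1)}$. Thus every further stored iterate halves the gap to the exponent $1$ of accelerated extragradient-type methods, and no fixed number of iterates closes it. The lower bounds hold in the plane and depend only logarithmically on the amplification factor.

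\vskip.2in \noindent
{\em Mathematics Subject Classification:} 47H05; 47J25; 65K15; 90C60.

\vskip.1in \noindent
{\em Keywords:} null point problems; inertial-like methods; forward--backward splitting; memory; lower complexity bounds.
\end{abstract}

\section{Introduction}

Throughout the paper $H$ is a real Hilbert space, and we use the following terms.

(1) An operator $M:H\to2^H$ is {\it $\mu$-strongly monotone} if $\langle x-y,u-v\rangle\ge\mu\|x-y\|^2$ whenever $u\in Mx$ and $v\in My$. It is {\it monotone} if this holds with $\mu=0$.

(2) A monotone operator is {\it maximal monotone} if it has no proper monotone extension.

(3) A map $B:H\to H$ is {\it cocoercive} if $\langle x-y,Bx-By\rangle\ge c\|Bx-By\|^2$ for some $c>0$ and all $x,y$.

Let $A$ be maximal monotone, and let $B:H\to H$ be monotone and $L$-Lipschitz. We study the {\it null point problem}
\begin{equation}\label{problem}
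0\in Ax+Bx ,
\end{equation}
and write $\Omega$ for its solution set. The quality of a point is measured by its residual $\res(x)=\dist(0,Ax+Bx)$. The basic operation is the {\it forward--backward map}
\[
T_\tau=(I+\tau A)^{-1}(I-\tau B)\quad(\tau>0),\qquad T_0=I .
\]
If $B$ is cocoercive, the iterates of $T_\tau$ converge weakly for small $\tau$. Otherwise they may diverge for every $\tau>0$, as they do when $A=0$ and $B$ is the rotation of the plane by a right angle.

The usual remedy is a correction built from separate values of $B$, as in Tseng \cite{Tseng} and Malitsky and Tam \cite{MT}. Corrections combined with an anchor give the optimal residual $O(1/N)$; see Yoon and Ryu \cite{YR} and Cai et al.\ \cite{COZ}. Less is known without a correction. Following Ryu et al.\ \cite{RYY}, Surina et al.\ \cite{Surina} obtained the rate $O(N^{-1/2})$ from an anchor alone when $A=0$. Cai and Zheng \cite{CZ} extended that rate to (\ref{problem}); see also Chen \cite{Chen}. To our knowledge, it is the best published residual rate for (\ref{problem}) without a correction.

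A second line of work adds inertia. Alvarez and Attouch \cite{AA} take a proximal step from a point extrapolated beyond $x_n$. Tang and Zhang \cite{TZ} interpolate instead. For cocoercive $B$ they study the {\it inertial-like} method
\begin{equation}\label{TZ}
w_n=\theta_nx_n+(1-\theta_n)x_{n-1},\qquad x_{n+1}=T_{\tau_n}w_n,\qquad \theta_n\in[0,1].
\end{equation}
Its parameters are chosen in advance, without looking at $\|x_n-x_{n-1}\|$. Its iterates satisfy
\begin{equation}\label{fejer}
\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|x_{n-1}-z\|\},\qquad z\in\Omega .
\end{equation}

Interpolation is a form of negative momentum, which is known to damp rotations. For $A=0$ and condition number $\kappa$, constant negative momentum improves the complexity $\kappa^2$ of the forward method to $\kappa^{3/2}$ \cite{ZW,ZBLG}. Shugart et al.\ \cite{SWA} reach $\kappa$ on unconstrained saddle point problems by also alternating between the two variables. Lookahead methods \cite{Chav,PXC} rely on interpolation as well.

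We consider (\ref{TZ}) with $m\ge0$ inertial terms. Starting from $x_{-m}=\dots=x_0$, let
\begin{equation}\label{method}
w_n=\sum_{j=0}^m\theta_{n,j}x_{n-j},\qquad x_{n+1}=T_{\tau_n}w_n,\qquad 0\le n<N,
\end{equation}
where the numbers $\tau_n\ge0$ and $\theta_{n,j}\ge0$ are prescribed and $\sum_j\theta_{n,j}=1$. For averaged operators, iterations of this kind are covered by Combettes and Glaudin \cite{CG}.

\vskip 1mm
{\bf Question 1.1.} Can inertial-like terms take the place of cocoercivity? If so, what is the best rate that $m$ of them can give?
\vskip 1mm

We answer this question for every $m$, among the methods that keep the bound resulting from (\ref{fejer}) up to a constant factor $\Gamma$ (Definition \ref{def:stable}). The exact orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccc}
inertial terms & $0$ & $1$ & $2$ & $3$ & $m$\\ \hline
residual after $N$ steps & $1$ & $N^{-1/2}$ & $N^{-3/4}$ & $N^{-7/8}$ & $N^{-(1-2^{-m})}$\\
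steps to halve the error & $\kappa^2$ & $\kappa^{4/3}$ & $\kappa^{8/7}$ & $\kappa^{16/15}$ & $\kappa^{1+1/(2^{m+1}-1)}$
\end{tabular}
\end{center}
The upper bounds hold for all nonlinear problems. The column $m=0$ is classical, and the upper bound $N^{-1/2}$ has the same order as in \cite{CZ}. We believe that the other upper bounds, and the lower bounds for $m\ge1$, are new. Unlike the polynomial method of Arjevani et al.\ \cite{ASS}, our lower bounds allow every parameter to vary with time. They lose only logarithmic factors if $\Gamma$ grows polynomially with $N$.

Section 2 contains three auxiliary lemmas. In Section 3 we construct the algorithms, prove their rates, and show that these rates are optimal. Section 4 treats convex optimization and variational inequalities, and Section 5 concludes.

\section{Preliminaries}

Let $M$ be maximal monotone. Put $J_t=(I+tM)^{-1}$ and $\res(x)=\dist(0,Mx)$. The following facts are standard \cite{BC}. Both $J_t$ and $I-J_t$ are nonexpansive, and
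\begin{equation}\label{yosida}
\res(J_tx)\le\|x-J_tx\|/t\le\res(x).
\end{equation}
If $M$ is $\mu$-strongly monotone, then $J_t$ is $(1+t\mu)^{-1}$-Lipschitz.

We call a composition $J_{t_k}\cdots J_{t_1}$ a {\it resolvent product} of {\it duration} $t_1+\dots+t_k$. Given a number $\rho\ge0$, define for $\ell>0$
\[
\omega_\ell(x)=\inf_{p\in\operatorname{dom}M}\{\|x-p\|+\ell\res(p)\}+\ell\rho .
\]

\begin{lemma}\label{lem:omega}
The function $\omega_\ell$ is $1$-Lipschitz and nondecreasing in $\ell$. Moreover,
\begin{itemize}
\item[(a)] $\omega_\ell(J_tx)\le\omega_\ell(x)$;
\item[(b)] $\|x-J_\ell x\|+\ell\rho\le\omega_\ell(x)$;
\item[(c)] $\omega_\ell(J_tx)\le\ell(\res(J_tx)+\rho)\le(\ell/t)\,\omega_t(x)$;
\item[(d)] $\omega_\ell(x)\le\|x-z\|+\ell\rho$ if $0\in Mz$.
\end{itemize}
\end{lemma}

\begin{proof}
The first assertion is clear. For (a), replace $p$ by $J_tp$ and use (\ref{yosida}). For (b), note that
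\[
\|x-J_\ell x\|\le\|x-p\|+\|p-J_\ell p\|\le\|x-p\|+\ell\res(p).
\]
For (c), take $p=J_tx$ and use (\ref{yosida}) and (b). For (d), take $p=z$.
\end{proof}

\begin{lemma}[Khas'minskii \cite{Kh}]\label{lem:kh}
Let $(\xi_k)$ be a finite, possibly inhomogeneous Markov chain, and let $S=\sum_kf_k(\xi_k)$ be a finite sum with $f_k\ge0$. Suppose that $\E[\sum_{j\ge k}f_j(\xi_j)\mid\xi_k=a]\le\lambda$ for all $k$ and $a$. Then $\E S^p\le p!\,\lambda^p$ for every integer $p\ge1$. Hence $\E e^{tS}\le(1-t\lambda)^{-1}$ for $0\le t<1/\lambda$.
\end{lemma}

\begin{proof}
Bound $S^p$ by $p!\sum_{k_1\le\dots\le k_p}\prod_if_{k_i}(\xi_{k_i})$. Then sum over $k_p,k_{p-1},\dots,k_1$ in turn, using the Markov property.
\end{proof}

For a complex matrix, including a row or a column, $\|\cdot\|$ denotes the largest absolute row sum. We write $\wedge^rP$ for the matrix of the $r\times r$ minors of $P$. The Cauchy--Binet formula gives $\wedge^r(PP')=(\wedge^rP)(\wedge^rP')$. Bounding each minor by the corresponding permanent of absolute values gives $\|\wedge^rP\|\le\|P\|^r$.

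The next lemma is a quantitative form of the invariant cone argument of Ruelle \cite{Ruelle}. What matters for us is that it involves $(\sum\lambda_i^2)^{1/2}$ and not $\sum\lambda_i$.

\begin{lemma}\label{lem:rank}
Let $\epsilon=1/120$ and $K\ge1$. For $1\le i\le g$, let $G_i$ be a holomorphic square matrix function with $\|G_i(0)\|\le1$ and $\|G_i(\zeta)\|\le K$ for $|\zeta|\le1/\lambda_i$. Suppose that for each $i<g$ the matrix $G_i(0)$ lies within $\epsilon$ of a matrix of rank at most one. Let $u$ be a row and $v$ a column, both of norm at most $1$, and suppose that
\[
\Delta(\zeta)=uG_1(\zeta)\cdots G_g(\zeta)v\quad\text{satisfies}\quad|\Delta(0)|\ge\tfrac12 .
\]
Put $\Lambda=(\sum_i\lambda_i^2)^{1/2}$. Then, with $c,C>0$ depending only on $K$,
\[
\log|\Delta(\zeta)|\ge\re\frac{\zeta\Delta'(0)}{\Delta(0)}-C\qquad\text{for }|\zeta|\le c/\Lambda .
\]
\end{lemma}

\begin{proof}
Put $u_i=uG_1(0)\cdots G_i(0)$ and $v_i=G_{i+1}(0)\cdots G_g(0)v$. These have norm at most $1$, and $u_iv_i=\Delta(0)$. The quadratic map
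\[
G\mapsto(u_{i-1}Gv_i)G-(Gv_i)(u_{i-1}G)
\]
vanishes on matrices of rank at most one. For $i<g$ its value at $G_i(0)$ therefore has norm at most $5\epsilon$, so that
\begin{equation}\label{rankone}
\|G_i(0)-\Delta(0)^{-1}v_{i-1}u_i\|\le10\epsilon .
\end{equation}

We claim that
\[
f(E_1,\dots,E_g)=u\,(G_1(0)+E_1)\cdots(G_g(0)+E_g)\,v
\]
does not vanish when all $\|E_i\|\le2\epsilon$. We show by induction that, for $i<g$, the product of $u$ and the first $i$ factors is a nonzero multiple of $u_i+e_i$ with $\|e_i\|\le30\epsilon=\frac14$. Indeed, by (\ref{rankone}),
\[
(u_{i-1}+e_{i-1})(G_i(0)+E_i)=\Big(1+\frac{e_{i-1}v_{i-1}}{\Delta(0)}\Big)u_i+e,\qquad\|e\|\le\tfrac54\cdot12\epsilon=15\epsilon,
\]
and the scalar in parentheses has modulus at least $\frac12$. Finally, $(u_{g-1}+e_{g-1})(G_g(0)+E_g)v$ differs from $\Delta(0)$ by at most $33\epsilon<\frac12$. This proves the claim.

The function $f$ is complex affine in each $E_i$. By the claim, each partial differential of $\log f$ thus has norm at most $1/\epsilon$ when all $\|E_i\|\le\epsilon$. Substitute $E_i=G_i(z_i/\lambda_i)-G_i(0)$, which has norm at most $2K|z_i|$ by the Schwarz lemma. Then $\log f$ becomes a holomorphic function $\Psi(z_1,\dots,z_g)$ on the polydisc $|z_i|\le\epsilon/(2K)$, with $|\partial_i\Psi|\le2K/\epsilon$.

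Apply Cauchy's estimate to $\partial_i\Psi$ in all directions whose coordinates have modulus $1$. It gives $\sum_j|\partial_j\partial_i\Psi|\le C$ on the polydisc of radius $c=\epsilon/(4K)$. Hence, for $|\zeta|\le c/\Lambda$,
\[
|(\log\Delta)''(\zeta)|\le\sum_{i,j}|\partial_i\partial_j\Psi|\,\frac{\lambda_i^2+\lambda_j^2}2\le C\Lambda^2 .
\]
Taylor's formula finishes the proof.
\end{proof}

\section{Main Results}

\subsection{Motivation of the Exponents}

Identify $\mathbb R^2$ with $\mathbb C$, and consider the problems
\begin{equation}\label{test}
Bx=\mathrm ix,\qquad Ax=(\zeta-\mathrm i)x,\qquad \re\zeta\ge0 .
\end{equation}
Here $L=1$, and $T_\tau$ is multiplication by
\begin{equation}\label{sigma}
\frac1{1+\sigma\zeta},\qquad\text{where}\quad\sigma=\frac{\tau}{1-\mathrm i\tau},\quad|\sigma|\le1,\quad\im\sigma=|\sigma|^2 .
\end{equation}

The following heuristic explains the exponents; the proofs do not rely on it. Let $\zeta=\mathrm i\nu$ with $\nu>0$ small. A string of small steps multiplies a point by about $e^{-\mathrm i\nu S+\nu Q}$, where $S=\sum\tau_k$ is its duration and $Q=\sum\tau_k^2$. A convex combination can cancel the growth $e^{\nu Q}$ only by mixing strings whose durations differ by about $Q$. To create that difference, one stored point has to wait while the others advance.

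Let $S_d(n)$ be the longest duration that can be reached without growth in $n$ steps with $d$ stored points. We then expect $Q\lesssim S_{d-1}(n)$. Since $S\le\sqrt{nQ}$, this suggests
\[
S_d(n)\approx\sqrt{nS_{d-1}(n)},\quad S_0(n)\approx1,\qquad\text{that is,}\qquad S_d(n)\approx n^{1-2^{-d}} .
\]

\subsection{Conventions and Algorithms}

{\bf C1:} $A$ is maximal monotone, and $B:H\to H$ is monotone and $L$-Lipschitz. Then $A+B$ is maximal monotone \cite{BC}.

\noindent{\bf C2:} $\Omega\ne\emptyset$.

In the algorithms and proofs we take $L=1$, which amounts to replacing $(A,B,\tau)$ by $(A/L,B/L,L\tau)$. We put
\[
\beta_d=\frac{2^d}{2^d-1},\qquad\text{so that}\qquad\beta_1=2,\quad\beta_{d+1}=\frac{2\beta_d}{1+\beta_d}.
\]

\begin{definition}\label{def:stable}
An {\it $m$-step method of length $N$} is a choice of the numbers $\theta_{n,j},\tau_n$ in (\ref{method}). Let $\Gamma\ge1$. The method is {\it $\Gamma$-stable} on a class of problems if the following holds for each problem of the class and each $z\in\Omega$. Whenever (\ref{method}) is run from a time $k$ with arbitrary points $x_{k-m},\dots,x_k$,
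\[
\|x_n-z\|\le\Gamma\max_{0\le j\le m}\|x_{k-j}-z\|\qquad(k\le n\le N).
\]
If no class is named, we mean all problems satisfying {\bf C1}--{\bf C2}.
\end{definition}

By (\ref{fejer}), the method of \cite{TZ} is $1$-stable on the cocoercive problems for which it was designed. On linear problems, the least $\Gamma$ is the largest factor by which a rounding error can be magnified.

It is convenient to describe methods by registers $u_1,\dots,u_d\in H$. An {\it instruction} replaces one register by $T_\tau w$, where $w$ is a prescribed convex combination of the registers and $0\le\tau\le1$. A {\it routine} is a finite list of instructions. It starts with its input in all registers and ends by copying $u_1$, its output, into all registers.

Let $d=m+1$, and let $x_{n-m},\dots,x_n$ hold the registers in cyclic order. The idle step $x_{n+1}=T_0x_{n-m}$ rotates them, and one step of (\ref{method}) can overwrite the oldest. So every instruction is carried out by at most $m+1$ steps of (\ref{method}).

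Our routines call one another on regularized operators. We therefore allow a slightly larger class of basic steps.

\begin{definition}
Let $M$ be a maximal monotone operator that has a zero, and let $\rho\ge0$ and $K\ge1$. A family of maps $(T_\tau)_{0\le\tau\le1}$ with $T_0=I$ is a {\it $K$-scheme for $(M,\rho)$} if, for all $x,y$ and $\tau>0$,
\begin{align}
\|T_\tau x-J_\tau x\|&\le K\tau(\|x-J_\tau x\|+\tau\rho),\label{S1}\\
\|T_\tau x-T_\tau y\|&\le(1+\tau^2)\|x-y\| .\label{S2}
\end{align}
A routine run with this scheme is {\it $(\Gamma,\lambda)$-stable} if, for every zero $z$ of $M$, every segment of consecutive instructions multiplies $\max_a\|u_a-z\|+\lambda\rho$ by at most $\Gamma$, whatever the registers contain at the start of the segment.
\end{definition}

The forward--backward maps form a $1$-scheme for $(A+B,0)$. Indeed, (\ref{S1}) follows from the identity $J_\tau x=(I+\tau A)^{-1}(x-\tau BJ_\tau x)$, and (\ref{S2}) holds because $I-\tau B$ is $\sqrt{1+\tau^2}$-Lipschitz. For this scheme, a $(\Gamma,\lambda)$-stable routine gives a $\Gamma$-stable method.

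In the next two algorithms, $\lambda\ge1$ and $0<\eta\le1$. Compositions are executed from right to left. The number $\Theta\in(1,2)$ depends only on $d$ and $K$, and is fixed in (\ref{Theta}).

\algline
\noindent{\bf Algorithm 3.1} (the flow routine $\mathcal F_d(K,\lambda,\eta)$, with $d\ge1$ registers)
\algline

{\bf Case $d=1$:} Put $\varepsilon=\eta/(6K)$, $k=\lceil\lambda^2/(\eta\varepsilon)^2\rceil$ and $\tau=\varepsilon/\sqrt k$. The routine is $T_\tau^kT_\varepsilon$.

{\bf Case $d\ge2$:} Let $h\ge0$ be the largest integer with $\Theta^h\le\lambda^{2/(1+\beta_{d-1})}$. Put
\[
\varepsilon=\frac{(2-\Theta)\eta}{12},\qquad\eta_j=\varepsilon\Big(\frac\Theta2\Big)^{h-j},\qquad
k=\Big\lceil\frac{6K\lambda^2}{4^h\eta^2\eta_0}\Big\rceil,\qquad\tau=\sqrt{\frac{\eta_0}{6Kk}} .
\]
With $R_j=\mathcal R_d(K,\Theta^j,\eta_j^2)$ from Algorithm 3.2, define
\[
U_0=T_\tau^kR_0,\qquad U_j=U_{j-1}U_{j-1}R_j\quad(1\le j\le h).
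\]
The routine is $U_h$.

\algline
\noindent{\bf Algorithm 3.2} (the resolvent routine $\mathcal R_d(K,\lambda,\eta)$, with $d\ge2$ registers)
\algline

Keep the input $\bar x$ in the last register. In the other registers run $\mathcal F_{d-1}(2K,\lambda,\eta/3)$ on the input $\bar x$, with each $T_\tau$ replaced by
\begin{equation}\label{Tprime}
T'_\tau x=T_{\tau'}x',\qquad\tau'=\frac{\lambda\tau}{\lambda+\tau},\qquad x'=\frac{\lambda x+\tau\bar x}{\lambda+\tau}.
\end{equation}
Each of its instructions remains a single instruction. Return its output.

\algline
\noindent{\bf Algorithm 3.3} (the null point method, with $m\ge1$ inertial terms)
\algline

{\bf Initialization:} Choose an integer $h\ge0$ and put $y_0=x_0$.

{\bf Iterative Step:} For $0\le j<h$, compute
\[
y_{j+1}=\mathcal R_{m+1}\big(1,\,2^{h-j},\,(j+1)^{-2}\big)\,y_j .
\]

{\bf Output:} $T_1y_h$.
\algline

\begin{remark}
Solving a regularized problem around a stored point is the inexact proximal method of Rockafellar \cite{Rock}; see \cite{PXC} for its relation to Lookahead. The decreasing scales in Algorithm 3.3 are in the spirit of recursive regularization \cite{AZ}. The doubling pattern of $U_j$ resembles the silver step size schedule \cite{AP}. In Algorithm 3.1, cheap forward--backward steps supply the duration, and rare, expensive resolvents keep the errors of those steps from growing.
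\end{remark}

\subsection{Convergence Analysis}

\begin{lemma}\label{lem:main}
For $d\ge1$ and $K\ge1$ there is a constant $C$ with the following property. Let $\lambda\ge1$ and $0<\eta\le1$, and run $\mathcal F=\mathcal F_d(K,\lambda,\eta)$ and $\mathcal R=\mathcal R_{d+1}(K,\lambda,\eta)$ with any $K$-scheme. Then
\begin{itemize}
\item[(a)] there is a resolvent product $\widehat{\mathcal F}$ of duration at least $\lambda/\eta$ such that $\|\mathcal Fx-\widehat{\mathcal F}x\|\le\eta\,\omega_\lambda(x)$ for all $x$;
\item[(b)] $\|\mathcal Rx-J_\lambda x\|\le\eta\,\omega_\lambda(x)$ for all $x$;
\item[(c)] both routines are $(C,\lambda)$-stable and have at most $C\lambda^{\beta_d}\eta^{-C}$ instructions.
\end{itemize}
\end{lemma}

\begin{proof}
We treat $\mathcal F_1,\mathcal R_2,\mathcal F_2,\mathcal R_3,\dots$ in this order, each for all $K$.

\vskip1mm
{\bf Step 1: the routine $\mathcal F_1$.} By (\ref{S1}), (\ref{S2}) and (\ref{yosida}),
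\[
\|T_\tau y-J_\tau p\|\le(1+\tau^2)\|y-p\|+K\tau^2(\res(p)+\rho).
\]
Resolvents do not increase the residual. Hence, if $k\tau^2\le1$,
\begin{equation}\label{plain}
\|T_\tau^ky-J_\tau^kp\|\le3\big(\|y-p\|+Kk\tau^2(\res(p)+\rho)\big).
\end{equation}
For a zero $z$ of $M$, the one-step estimate also gives
\begin{equation}\label{plainstable}
\|T_\tau y-z\|+\lambda\rho\le(1+K\tau^2)(\|y-z\|+\lambda\rho).
\end{equation}

Apply (\ref{plain}) with $y=T_\varepsilon x$, $p=J_\varepsilon x$ and $k\tau^2=\varepsilon^2$. By (\ref{S1}) and Lemma \ref{lem:omega}, we have $\|y-p\|\le K\varepsilon\omega_\varepsilon(x)$ and $\res(p)+\rho\le\omega_\varepsilon(x)/\varepsilon$. Thus
\[
\|T_\tau^kT_\varepsilon x-J_\tau^kJ_\varepsilon x\|\le6K\varepsilon\,\omega_\varepsilon(x)\le\eta\,\omega_\lambda(x).
\]
The duration is at least $k\tau=\varepsilon\sqrt k\ge\lambda/\eta$, and there are $O(\lambda^2\eta^{-4})$ instructions. Stability follows from (\ref{plainstable}), since the squares of the steps sum to $2\varepsilon^2$.

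\vskip1mm
{\bf Step 2: from $\mathcal F_d$ to $\mathcal R_{d+1}$.} Put
\[
M'=M+\frac{I-\bar x}\lambda,\qquad z'=J_\lambda\bar x,\qquad\rho'=\rho+\frac{\|\bar x-z'\|}\lambda .
\]
Then $M'$ is maximal monotone and $1/\lambda$-strongly monotone, and $z'$ is its zero. Write $J'_t$ and $\omega'_\ell$ for the objects attached to $(M',\rho')$.

With the notation of (\ref{Tprime}), the point $y=J'_\tau x$ equals $J_{\tau'}x'$, and
\[
\frac{x'-y}{\tau'}=\frac{x-y}\tau-\frac{y-\bar x}\lambda .
\]
Strong monotonicity gives $\|y-z'\|/\lambda\le\|x-y\|/\tau$. Since $\tau'\le\tau$, it follows that
\[
\|x'-y\|+\tau'\rho\le2\|x-y\|+\tau\rho' .
\]
So $T'$ satisfies (\ref{S1}) with $2K$ and $\rho'$. It also satisfies (\ref{S2}), and is therefore a $2K$-scheme for $(M',\rho')$.

By Lemma \ref{lem:omega}(b) and (d), $\omega'_\lambda(\bar x)\le2\|\bar x-z'\|+\lambda\rho\le2\omega_\lambda(\bar x)$. A resolvent product for $M'$ of duration at least $3\lambda/\eta$ fixes $z'$ and is $(\eta/3)$-Lipschitz. Part (a) for $\mathcal F_d$ now gives
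\[
\|\mathcal R\bar x-z'\|\le\tfrac\eta3\,\omega'_\lambda(\bar x)+\tfrac\eta3\|\bar x-z'\|\le\eta\,\omega_\lambda(\bar x).
\]
The instruction count is inherited from $\mathcal F_d$.

For stability, let the registers be arbitrary, let $\bar x$ be the content of the last one, and put $\mathcal N=\max_a\|u_a-z\|+\lambda\rho$. Both $\|z'-z\|$ and $\|\bar x-z'\|$ are at most $\|\bar x-z\|$. Hence $\max_{a\le d}\|u_a-z'\|+\lambda\rho'\le3\mathcal N$. The inner routine multiplies this quantity by at most $C$, so $\mathcal N$ is multiplied by at most $3C+1$.

\vskip1mm
{\bf Step 3: from $\mathcal R_d$ to $\mathcal F_d$, accuracy.} Say that $U$ is {\it $(\ell,a)$-accurate} if $\|Ux-\widehat Ux\|\le a\,\omega_\ell(x)$ for all $x$. Here $\widehat U$ is the resolvent product obtained by replacing each $T_\tau$ by $J_\tau$ and each $R_j$ by $J_{\Theta^j}$.

If $U$ is $(\ell,a)$-accurate, Lemma \ref{lem:omega}(a) gives $\omega_\ell(Ux)\le(1+a)\omega_\ell(x)$. So $U^2$ is $(\ell,2a+a^2)$-accurate. If moreover $\|Rx-J_tx\|\le b\,\omega_t(x)$ for all $x$, then Lemma \ref{lem:omega}(c) gives $\omega_\ell(Rx)\le(\ell/t+b)\omega_t(x)$. Therefore
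\begin{equation}\label{compose}
\|U^2Rx-\widehat U^2J_tx\|\le\Big((2a+a^2)\frac\ell t+(1+a)^2b\Big)\omega_t(x).
\end{equation}

By (\ref{plain}) with $y=R_0x$ and $p=J_1x$, the routine $U_0$ is $(1,3\eta_0^2+\eta_0/2)$-accurate. Since $\eta_0\le1/12$, it is $(1,\eta_0)$-accurate.

Suppose that $U_{j-1}$ is $(\Theta^{j-1},\alpha\eta_{j-1})$-accurate with $\alpha\le2$. Since $\eta_j=2\eta_{j-1}/\Theta$, (\ref{compose}) shows that $U_j$ is $(\Theta^j,\alpha'\eta_j)$-accurate with
\[
\alpha'\le\alpha+\tfrac12\alpha^2\eta_{j-1}+4\eta_j\le\alpha+6\eta_j .
\]
We start from $\alpha=1$, and $\sum_j\eta_j\le\eta/6$. Hence every $U_j$ is $(\Theta^j,2\eta_j)$-accurate. This proves (a), because $\Theta^h\le\lambda$, $2\eta_h\le\eta$, and the duration of $\widehat U_h$ is at least $2^hk\tau\ge\lambda/\eta$.

\vskip1mm
{\bf Step 4: from $\mathcal R_d$ to $\mathcal F_d$, length and stability.} Let $\beta=\beta_{d-1}$, and let $C_1$ be the constant already obtained for $\mathcal R_d$. Since $\beta>1$, we can fix $\Theta\in(1,2)$ so close to $2$ that
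\begin{equation}\label{Theta}
\vartheta:=2\Theta^{-\beta}(2/\Theta)^{2C_1}<1 .
\end{equation}
The routine $R_j$ is called $2^{h-j}$ times. Together these calls use at most
\[
\sum_{j=0}^h2^{h-j}C_1\Theta^{j\beta}\eta_j^{-2C_1}=C_1\varepsilon^{-2C_1}\Theta^{h\beta}\sum_{j=0}^h\vartheta^{h-j}
\]
instructions. The strings $T_\tau^k$, each followed by copying, use at most
\[
2^h(k+d)\le(d+1)\Theta^{h\beta}+\frac{6K\lambda^2}{\eta^2\varepsilon\,\Theta^h}.
\]
By the choice of $h$, both $\Theta^{h\beta}$ and $\lambda^2/\Theta^h$ are at most $2\lambda^{2\beta/(1+\beta)}=2\lambda^{\beta_d}$. This gives the instruction count.

Call the routines $R_j$ and $T_\tau^k$ the {\it pieces} of $U_h$. Each piece is $(C,\lambda)$-stable, since stability at one scale implies stability at every larger scale. The pieces are the leaves of a tree in which $U_j$ has the children $R_j,U_{j-1},U_{j-1}$ and $U_0$ has the children $R_0,T_\tau^k$. A run of consecutive pieces can thus be regrouped into at most four copies of each of $U_j$, $R_j$ and $T_\tau^k$.

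By Step 3 and Lemma \ref{lem:omega}(d), each $U_j$ or $R_j$ multiplies $\|x-z\|+\lambda\rho$ by at most $1+2\eta_j$. By (\ref{plainstable}), $T_\tau^k$ multiplies it by at most $2$. So every run of pieces multiplies it by a bounded factor. A segment of instructions has at most four parts: the end of a piece, one full piece after which all registers agree, a run of full pieces, and the beginning of a piece. Each part contributes a bounded factor, which proves (c).
\end{proof}

\begin{theorem}\label{thm:upper}
Assume {\bf C1}--{\bf C2}. There are constants $C_m$, depending only on $m$, such that the following hold.
\begin{itemize}
\item[(i)] For $m\ge1$ and $N\ge1$ there is a $C_m$-stable $m$-step method of length $N$, depending only on $m,N,L$, with
\[
\res(x_N)\le C_m\,L\dist(x_0,\Omega)\,N^{-(1-2^{-m})}.
\]
\item[(ii)] For $m\ge0$ and $\kappa=L/\mu\ge1$ there is a $C_m$-stable $m$-step method of length
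\[
N\le C_m\,\kappa^{1+1/(2^{m+1}-1)},
\]
depending only on $m,\mu,L$, such that $\|x_N-z\|\le\frac12\|x_0-z\|$ whenever $A+B$ is $\mu$-strongly monotone with zero $z$.
\end{itemize}
\end{theorem}

\begin{proof}
We use Lemma \ref{lem:main} with $M=A+B$, $\rho=0$ and $K=1$.

(i) Run Algorithm 3.3 and put $\ell_j=2^{h-j}$. Lemmas \ref{lem:main}(b) and \ref{lem:omega}(c) give
\[
\omega_{\ell_{j+1}}(y_{j+1})\le\big(\tfrac12+(j+1)^{-2}\big)\,\omega_{\ell_j}(y_j).
\]
Hence $\omega_1(y_h)\le e^{\pi^2/3}2^{-h}\dist(x_0,\Omega)$. The output $x=T_1y_h$ satisfies $y_h-x-(By_h-Bx)\in(A+B)x$. With (\ref{S1}) and Lemma \ref{lem:omega}(b), this yields
\[
\res(x)\le2\|y_h-T_1y_h\|\le4\|y_h-J_1y_h\|\le108\cdot2^{-h}\dist(x_0,\Omega).
\]

For $h=0$ a single step suffices. In general, by Lemma \ref{lem:main}(c), the number of steps is at most
\[
C+C\sum_{j<h}2^{(h-j)\beta_m}(j+1)^{2C}\le C'2^{h\beta_m}.
\]
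Take the largest $h$ for which $N$ steps suffice, and fill the remaining steps with $x_{n+1}=x_n$. Since $1/\beta_m=1-2^{-m}$, the rate follows. Each call multiplies the distance to a zero by at most $1+(j+1)^{-2}$, and the last step by at most $2$. Stability follows as at the end of Step 4.

(ii) Run $\mathcal F_{m+1}(1,\kappa,\frac14)$. A resolvent product of duration at least $4\kappa$ is $\frac15$-Lipschitz and fixes $z$. By Lemma \ref{lem:main}(a), the distance to $z$ is multiplied by at most $\frac14+\frac15$. Lemma \ref{lem:main}(c) gives the length and the stability.
\end{proof}

Repeating the method in (ii) gives linear convergence. Without strong monotonicity, one inertial term is enough for the whole sequence to converge weakly.

\begin{theorem}\label{thm:weak}
There are sequences $\theta_n\in[0,1]$ and $\tau_n\ge0$, depending only on $L$, such that under {\bf C1}--{\bf C2} the sequence (\ref{TZ}), started from $x_{-1}=x_0$, converges weakly to a point of $\Omega$.
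\end{theorem}

\begin{proof}
Let $y_1=x_0$ and $y_{k+1}=\mathcal R_2(1,1,k^{-2})y_k$. For $z\in\Omega$ we have $\|y_{k+1}-J_1y_k\|\le k^{-2}\|y_k-z\|$. So $(y_k)$ is bounded and $\sum_k\|y_{k+1}-J_1y_k\|<\infty$. By \cite[Theorem 1]{Rock}, such a sequence converges weakly to a zero and satisfies $\|y_{k+1}-y_k\|\to0$. Hence $\|y_k-J_1y_k\|\to0$. During the $k$th call, the stability of the inner routine keeps every register within $2C\|y_k-J_1y_k\|$ of $J_1y_k$. Thus $(x_n)$ has the same weak limit as $(y_k)$.
\end{proof}

\subsection{Optimality of the Rates}

\begin{theorem}\label{thm:lower}
There are constants $c_m>0$, depending only on $m\ge0$, such that the following hold.
\begin{itemize}
\item[(i)] For every $\Gamma$-stable $m$-step method of length $N$ there are linear skew operators $A,B$ on $\mathbb R^2$, with $\|B\|=L$ and $\Omega=\{0\}$, such that
\[
\res(x_N)\ge c_m\,L\|x_0\|\,\big(N\log(e\Gamma)\big)^{-(1-2^{-m})}.
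\]
\item[(ii)] Let $\kappa=L/\mu\ge1$. Suppose that an $m$-step method of length $N$ is $\Gamma$-stable on the problems with $A+B$ $\mu$-strongly monotone, and that $\|x_N-z\|\le\frac12\|x_0-z\|$ on all of them. Then
\[
N\ge c_m\,\kappa^{1+1/(2^{m+1}-1)}\big/\log(e\Gamma).
\]
\end{itemize}
\end{theorem}

We prepare the proof by turning the method into a Markov chain. Let $L=1$ and $d=m+1$, and put $\mu=0$ in case (i). Write
\[
\gamma=\log(e\Gamma),\qquad F_j(n)=(\gamma n)^{1-2^{-j}},\qquad\text{so that}\qquad F_{j+1}(n)^2=\gamma nF_j(n).
\]
Below, $c$ and $C$ denote positive constants that depend only on $d$.

On the problem (\ref{test}), one step multiplies the column $(x_n,\dots,x_{n-m})^{\mathsf T}$ by a matrix $D(\zeta)P$. Here $P$ is stochastic, that is, nonnegative with row sums $1$, and by (\ref{sigma}),
\[
D(\zeta)=\operatorname{diag}\big((1+\sigma\zeta)^{-1},1,\dots,1\big).
\]
Number the steps backwards by $k=1,\dots,N$, and put $s_k=|\sigma_k|\le1$. From now on $I$ denotes an interval of $\{1,\dots,N\}$. Let
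\[
\Phi_I(\zeta)=\prod_{k\in I}D_k(\zeta)P_k,\qquad P_I=\Phi_I(0),
\]
with $k$ increasing from left to right. Stability gives
\begin{equation}\label{stab}
\|\Phi_I(\zeta)\|\le\Gamma\qquad\text{for all $I$ and all $\zeta$ with }\re\zeta\ge\mu .
\end{equation}

Let $(\xi_k)$ be the Markov chain on $\{1,\dots,d\}$ that passes from $\xi_k$ to $\xi_{k+1}$ according to $P_k$. For an interval $I$, let $\E_a$ refer to the chain started at the state $a$ at time $\min I$, and let $\xi_{\rm end}$ be its state at time $1+\max I$. Then
\begin{equation}\label{FK}
\Phi_I(\zeta)_{ab}=\E_a\Big[\prod_{k\in I,\ \xi_k=1}(1+\sigma_k\zeta)^{-1};\ \xi_{\rm end}=b\Big].
\end{equation}
Define
\begin{gather*}
S_I=\sum_{k\in I,\ \xi_k=1}s_k,\qquad Q_I=\sum_{k\in I,\ \xi_k=1}s_k^2,\\
\bar S(I)=1+\max_{I'\subset I,\,a}\E_aS_{I'},\qquad\bar Q(I)=1+\max_{I'\subset I,\,a}\E_aQ_{I'},
\end{gather*}
where $I'$ runs over subintervals. By the Markov property, $\bar S$ is subadditive when an interval is cut into pieces. Since $s_k\le1$, and by the Cauchy--Schwarz inequality,
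\begin{equation}\label{CS}
\bar Q(I)\le\bar S(I)\le2\sqrt{|I|\,\bar Q(I)} .
\end{equation}
We have $|1+\sigma_k\zeta|^{-1}\le e^{2s_k|\zeta|}$ for $|\zeta|\le\frac12$. So (\ref{FK}) and Lemma \ref{lem:kh} give
\begin{equation}\label{disc}
\|\Phi_I(\zeta)\|\le2\qquad\text{for }|\zeta|\le1/(4\bar S(I)).
\end{equation}

We measure how much the chain remembers across $I$ by the numbers
\[
V_r(I)=\|\wedge^rP_I\|\in[0,1],\qquad1\le r\le d .
\]
Each $V_r$ is submultiplicative over adjacent intervals, so $V_r(I')\ge V_r(I)$ for $I'\subset I$. Also $V_1(I)=1$. The following property says that an interval across which much is remembered has a short duration.
\begin{itemize}
\item[$(\mathrm P_r)$] For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $d$ and $\eta$, such that $V_r(I)\ge\eta$ implies $\bar S(I)\le C_\eta F_{d-r+1}(|I|)$.
\end{itemize}
We shall prove it by downward induction on $r$.

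\begin{lemma}\label{lem:blocks}
Let $1\le r<d$ and assume $(\mathrm P_{r+1})$. Let $X$ and $Y$ be stochastic matrices of sizes $r\times d$ and $d\times r$. Suppose that $W=XP_IY$ satisfies $\det W\ge\frac12$ and $\|W^{-1}\|\le2$. Put $\Delta(\zeta)=\det(X\Phi_I(\zeta)Y)$, and let $q_I$ be the column $(\E_aQ_I)_a$. Then
\begin{align}
&\log|\Delta(\zeta)|\ge\re\frac{\zeta\Delta'(0)}{\Delta(0)}-C\qquad\text{for }|\zeta|\le c/F_{d-r}(|I|),\label{nocancel}\\
&\|q_I\|\le CF_{d-r}(|I|)+2\|Xq_I\|+\tfrac14\bar Q(I).\label{allstates}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta>0$ be small, depending only on $d$. Cut $I$ from left to right into blocks $I_1,\dots,I_g$, closing a block as soon as its $V_{r+1}$ falls below $\eta$. Thus $V_{r+1}(I_i)<\eta$ for $i<g$. Each block without its last index is empty or has $V_{r+1}\ge\eta$. By $(\mathrm P_{r+1})$, we get $\bar S(I_i)\le CF_{d-r}(|I_i|)$. Since $d-r\ge1$, the function $F_{d-r}^2$ is superadditive, and so
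\begin{equation}\label{l2}
\Big(\sum_i\bar S(I_i)^2\Big)^{1/2}\le CF_{d-r}(|I|).
\end{equation}

Fix $i<g$ and write
\[
P=P_{I_i},\qquad X_i=XP_{I_1}\cdots P_{I_{i-1}},\qquad Y_i=P_{I_{i+1}}\cdots P_{I_g}Y,
\]
so that $X_iPY_i=W$. With the coordinate columns $e_a$, the Schur complement formula gives
\[
(P-PY_iW^{-1}X_iP)_{ab}\,\det W=\det\left[\begin{pmatrix}X_i\\ e_a^{\mathsf T}\end{pmatrix}P\begin{pmatrix}Y_i&e_b\end{pmatrix}\right].
\]
By the Cauchy--Binet formula, the right side has modulus at most $2^{r+1}\eta$. Therefore
\begin{equation}\label{lowrank}
\|P-PY_iW^{-1}X_iP\|\le d\,2^{d+1}\eta .
\end{equation}
The subtracted matrix has rank at most $r$. For small $\eta$, the matrix $\wedge^rP$ thus lies within $1/120$ of a matrix of rank at most one. Now
\[
\Delta(\zeta)=(\wedge^rX)\,(\wedge^r\Phi_{I_1}(\zeta))\cdots(\wedge^r\Phi_{I_g}(\zeta))\,(\wedge^rY).
\]
By (\ref{disc}), Lemma \ref{lem:rank} applies with $K=2^d$ and $\lambda_i=4\bar S(I_i)$. Together with (\ref{l2}), it gives (\ref{nocancel}).

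By (\ref{CS}) and (\ref{l2}), $\|q_{I_1}\|\le CF_{d-r}(|I|)$. This proves (\ref{allstates}) if $g=1$. If $g>1$, then $q_I=q_{I_1}+P_{I_1}f$ with $f=q_{I\setminus I_1}$. Here $\|f\|\le\bar Q(I)$, and $0\le P_{I_1}f\le q_I$ entrywise. So (\ref{lowrank}) with $i=1$ yields
\[
\|P_{I_1}f\|\le2\|XP_{I_1}f\|+d\,2^{d+1}\eta\|f\|\le2\|Xq_I\|+\tfrac14\bar Q(I)
\]
for small $\eta$.
\end{proof}

\begin{lemma}\label{lem:P}
There is $c_0\in(0,\frac12]$, depending only on $d$, such that $(\mathrm P_r)$ holds for all $1\le r\le d$ whenever $\mu F_d(N)\le c_0$.
\end{lemma}

\begin{proof}
Write $n=|I|$ and $F_j=F_j(n)$. The hypothesis gives $\mu\le\frac12$ and $\mu F_j\le1$ for $j\le d$.

\vskip1mm
{\bf Case 1: $r=d$.} Take $\zeta=\mu+\mathrm i$. By (\ref{sigma}),
\[
|1+\sigma_k\zeta|^2=1+2\mu\re\sigma_k-(1-\mu^2)s_k^2\le\exp(2\mu s_k-s_k^2/2).
\]
If $V_d(I)=|\det P_I|\ge\eta$, then (\ref{stab}) gives
\[
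\Gamma^d\ge|\det\Phi_I(\zeta)|\ge\eta\exp\Big(\frac14\sum_{k\in I}s_k^2-\mu\sum_{k\in I}s_k\Big).
\]
So $\Sigma=\sum_{k\in I}s_k$ satisfies
\[
\Sigma^2\le n\sum_{k\in I}s_k^2\le n(C_\eta\gamma+4\mu\Sigma)\le C_\eta F_1^2+4F_1\Sigma .
\]
Since $\bar S(I)\le1+\Sigma$, this proves $(\mathrm P_d)$.

\vskip1mm
{\bf Case 2: $r<d$, assuming $(\mathrm P_{r+1})$.} Let $\delta>0$ be small, depending only on $d$, and suppose first that $V_r(I)\ge1-\delta$. Let $I'\subset I$ be any subinterval.

Some row of $\wedge^rP_{I'}$, indexed by a set $E$ of $r$ states, has absolute sum at least $1-\delta$. Bound its minors by permanents. Their sum is the probability that $r$ independent variables with the laws $P_{I'}(a,\cdot)$, $a\in E$, take distinct values. Hence
\[
P_{I'}(a,b)\,P_{I'}(a',b)\le\delta\qquad\text{for distinct $a,a'\in E$ and all $b$.}
\]
Assign each state $b$ to an element $a\in E$ that maximizes $P_{I'}(a,b)$. If $b$ is not assigned to $a\in E$, then $P_{I'}(a,b)\le\sqrt\delta$.

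Let $X$ select the rows in $E$, and let $Y$ be the $0$--$1$ matrix of the assignment. Then $W=XP_{I'}Y$ lies within $2d\sqrt\delta$ of the identity. So Lemma \ref{lem:blocks} applies to $I'$ when $\delta$ is small. For $a,a'\in E$ put
\[
Z_{aa'}=\E_a[Q_{I'};\ \xi_{\rm end}\text{ is assigned to }a'] .
\]

Take $\zeta=\mu+\mathrm i\nu$ with $\nu=c/(2F_{d-r})$, where $c$ is the constant in (\ref{nocancel}). That constant does not depend on $c_0$, so we may take $c_0$ small enough that $\mu\le\nu$. We have
\[
\frac{\Delta'(0)}{\Delta(0)}=\tr\big(W^{-1}X\Phi_{I'}'(0)Y\big),\qquad\re(-\zeta\sigma_k)=\nu s_k^2-\mu\re\sigma_k .
\]
Differentiating (\ref{FK}) therefore gives
\begin{equation}\label{trace}
\re\frac{\zeta\Delta'(0)}{\Delta(0)}\ge\nu\tr(W^{-1}Z)-C\mu\bar S(I).
\end{equation}
On the other hand, $|\Delta(\zeta)|\le\Gamma^r$ by (\ref{stab}). With (\ref{nocancel}) we obtain
\begin{equation}\label{tracebound}
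\tr(W^{-1}Z)\le CF_{d-r}\,\big(\gamma+\mu\bar S(I)\big).
\end{equation}

Next we compare this trace with $Xq_{I'}$. Since $\|Z\|\le\bar Q(I)$, we have $|\tr(W^{-1}Z)-\tr Z|\le C\sqrt\delta\,\bar Q(I)$. By Lemma \ref{lem:kh}, $\E_aQ_{I'}^2\le2\bar Q(I)^2$. The Cauchy--Schwarz inequality then gives
\[
\E_aQ_{I'}-Z_{aa}\le\sqrt2\,\bar Q(I)\,(d\sqrt\delta)^{1/2}\qquad(a\in E).
\]
Consequently
\[
\|Xq_{I'}\|\le\sum_{a\in E}\E_aQ_{I'}\le\tr(W^{-1}Z)+C\delta^{1/4}\bar Q(I),
\]
with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta^{1/4}\le\frac18$. Insert this estimate and (\ref{tracebound}) into (\ref{allstates}), and maximize over $I'$. The result is
\[
\bar Q(I)\le CF_{d-r}\,\big(\gamma+\mu\bar S(I)\big)+\tfrac12\bar Q(I).
\]
Absorb the last term and use (\ref{CS}). Since $\gamma nF_{d-r}=F_{d-r+1}^2$ and $\mu F_{d-r+1}\le1$,
\[
\bar S(I)^2\le CF_{d-r+1}^2\big(1+\mu\bar S(I)\big)\le CF_{d-r+1}^2+CF_{d-r+1}\bar S(I).
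\]
Thus $\bar S(I)\le CF_{d-r+1}$ whenever $V_r(I)\ge1-\delta$.

Finally, let $V_r(I)\ge\eta$. Cut $I$ from left to right, closing a piece as soon as its $V_r$ falls below $1-\delta$. By submultiplicativity there are at most $1+\delta^{-1}\log(1/\eta)$ pieces. The bound just proved applies to each piece without its last index, and $\bar S$ is subadditive. This proves $(\mathrm P_r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $I=\{1,\dots,N\}$. On the problem (\ref{test}) we have $x_N=\Delta(\zeta)x_0$, where $\Delta(\zeta)=e_1^{\mathsf T}\Phi_I(\zeta)\mathbf 1$ and $\Delta(0)=1$.

(i) If $m=0$, take $\zeta=\mathrm i$. Then $|1+\sigma_k\zeta|\le1$ for all $k$, so $\res(x_N)=|x_N|\ge|x_0|$.

If $m\ge1$, then $(\mathrm P_2)$ holds by Lemma \ref{lem:P} with $\mu=0$. Apply Lemma \ref{lem:blocks} with $r=1$, $X=e_1^{\mathsf T}$ and $Y=\mathbf 1$. Take $\zeta=\mathrm i\nu$ with $\nu=c/F_m(N)$. By (\ref{FK}), $\re(\zeta\Delta'(0))=\nu\,\E_1Q_I\ge0$. Hence $|\Delta(\zeta)|\ge e^{-C}$, and
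\[
\res(x_N)=\nu|x_N|\ge c\,e^{-C}|x_0|/F_m(N).
\]
In both cases $A$ and $B$ are skew, and $\Omega=\{0\}$.

(ii) Suppose that $\mu F_d(N)\le c_0$. Since $V_1(I)=1$, property $(\mathrm P_1)$ gives $\bar S(I)\le CF_d(N)$. By (\ref{disc}) and the Schwarz lemma, $|\Delta(\mu)-1|\le12\mu\bar S(I)$ whenever $4\mu\bar S(I)\le1$. But $|\Delta(\mu)|\le\frac12$ by assumption, so $\mu\bar S(I)\ge1/24$. Thus $\mu F_d(N)\ge c$ in every case. This means that $\gamma N\ge(c\kappa)^{\beta_{m+1}}$.
\end{proof}

\begin{remark}
The proof uses stability only on the planar problems (\ref{test}). It places no restriction on the size or the variation of the steps. Any family of methods with $\log\Gamma=N^{o(1)}$ obeys the same exponents.
\end{remark}

\section{Applications}

\subsection{Convex Optimization}

Let $f$ and $g$ be proper, convex and lower semicontinuous functions on two Hilbert spaces, and let $D\ne0$ be a bounded linear map between these spaces. Consider
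\[
\min_x\{f(x)+g(Dx)\}.
\]
This form includes the $\ell_1$ recovery problems of compressed sensing. Its Kuhn--Tucker system is (\ref{problem}) with
\[
A(x,y)=\partial f(x)\times\partial g^*(y),\qquad B(x,y)=(D^*y,-Dx),\qquad L=\|D\|.
\]
The operator $B$ is skew, hence not cocoercive. The map $T_\tau$ is the simultaneous Arrow--Hurwicz step
\[
T_\tau(x,y)=\big(\operatorname{prox}_{\tau f}(x-\tau D^*y),\ \operatorname{prox}_{\tau g^*}(y+\tau Dx)\big).
\]
Theorem \ref{thm:upper}(i) gives the following.

\begin{theorem}
Let $m\ge1$, and suppose that a Kuhn--Tucker point lies within distance $R$ of the initial pair. Then $N$ Arrow--Hurwicz steps with $m$ inertial-like terms, scheduled by Algorithm 3.3, give a Kuhn--Tucker residual of at most $C_m\|D\|R\,N^{-(1-2^{-m})}$.
\end{theorem}

\subsection{Variational Inequality Problem}

Let $\mathcal C\subset H$ be nonempty, closed and convex. We seek $z\in\mathcal C$ with $\langle Bz,y-z\rangle\ge0$ for all $y\in\mathcal C$. Here $A$ is the normal cone of $\mathcal C$, and $T_\tau x=P_{\mathcal C}(x-\tau Bx)$ for $\tau>0$. For $x,y\in\mathcal C$ and $a\in Ax$ we have $\langle Bx,x-y\rangle\le\langle Bx+a,x-y\rangle$. Theorem \ref{thm:upper}(i) therefore gives the next result.

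\begin{theorem}
Let $m\ge1$, let $B$ be monotone and $L$-Lipschitz, and suppose that a solution lies within distance $R$ of $x_0$. Then the projected gradient method with $m$ inertial-like terms, scheduled by Algorithm 3.3, produces $x_N\in\mathcal C$ with
\[
\langle Bx_N,x_N-y\rangle\le C_mLR\,N^{-(1-2^{-m})}\|x_N-y\|\qquad\text{for all }y\in\mathcal C .
\]
\end{theorem}

Our lower bounds use a skew part in $A$. We do not claim that these two rates are optimal within the smaller classes of this section.

\section{Conclusion}

We have answered Question 1.1 for stable methods with prescribed parameters.

(i) One inertial-like term, as in \cite{TZ}, can replace cocoercivity. On strongly monotone problems it also improves the complexity from $\kappa^2$ to exactly $\kappa^{4/3}$.

(ii) With $m$ terms the optimal residual has order $N^{-(1-2^{-m})}$. Two terms already beat the rate $N^{-1/2}$ of the anchored method, without any correction step.

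(iii) No fixed number of terms gives the rate $1/N$, which is available to methods that evaluate $B$ separately.

The optimal schedules depend on $N$ or $\kappa$ and contain idle steps $\tau_n=0$. We have neither optimized their constants nor tested them numerically. We leave open whether nonlinear test problems can remove the factor $\log(e\Gamma)$ from Theorem \ref{thm:lower}, and what the exponents become when the weights may be negative or chosen adaptively.

\end{document}
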